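# A complete criterion for coherent likelihood parametrization of entangled nuisance functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiply robust estimators need working models for several conditional densities, which often come from different factorizations of one likelihood. For a causal effect with a missing confounder, Evans, Fulcher and Tchetgen Tchetgen (2020) handled the resulting dependence with an odds ratio parametrization, and suggested that the approach extends to other problems. We determine exactly when it does. Call a parametrization coherent for a family of conditional and marginal densities if its coordinates are variation independent and each member of the family is equivalent to a subset of them. We prove that one exists if and only if the family satisfies two combinatorial conditions, which do not depend on the state spaces and can be checked in polynomial time. When they fail, no bijection of any kind is coherent. When they hold, an explicit smooth parametrization by odds ratios is coherent. We give corresponding criteria for weak associations and for regression models. In particular, no parametrization is coherent for a propensity score and an imputation density for a confounder, and the parametrization of Evans et al. is the only minimal repair that retains the propensity score.

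## 1 Introduction

Doubly and multiply robust estimators remain consistent when some of their working models are wrong (Bang and Robins, 2005; Tchetgen Tchetgen and Shpitser, 2012). The guarantee is easiest to interpret when the models describe separate factors of the likelihood. Often they do not. With a confounder missing at random, the estimator of Williamson et al. (2012) uses a propensity score, an outcome model and an imputation model that condition on the same variables in different orders. A choice of one then restricts the others, and there may be no distribution under which all are correct.

Evans, Fulcher and Tchetgen Tchetgen (2020) called such nuisance functions entangled. Using the odds ratio representation of Chen (2007), they rewrote the likelihood so that the overlap between models appears as a shared parameter. They argued that the four-way robustness of Williamson et al. cannot be attained under a coherent parametrization, but examined only their own. They also suggested using their approach for other entangled nuisance functions. Levis et al. (2025) avoid the overlap by changing the factorization. Compatible parametrizations have been constructed for other causal problems by Richardson et al. (2017), Babino et al. (2019) and Evans and Didelez (2024). None of these papers says for which lists of nuisance functions a construction is possible.

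Two special cases are well understood. If all the conditional densities involve the same variables, their overlap is described by odds ratios (Besag, 1974; Chen, 2010). If all are marginal densities, Vorob'ev (1962) characterized when pairwise agreement guarantees a joint law, and Bergsma and Rudas (2002) characterized when hierarchical marginal log-linear parameters of a contingency table are variation independent. Other work on conditional specification mostly asks whether given densities are compatible (Arnold et al., 2001; Slavković and Sullivant, 2006; Emerson, 2026). Nuisance functions in causal inference differ both in the variables they involve and in those they condition on, so they fall outside both special cases.

This paper solves the problem for an arbitrary finite family of conditional and marginal densities. We characterize the families that admit a coherent parametrization, and show that they are exactly those for which matching shared components always guarantees compatibility. Odds ratios turn out to be a complete method: if they do not give a coherent parametrization, nothing does. We then apply the criterion to missing confounders, including arbitrary missingness patterns and time-varying treatments. All proofs are in the supplementary materials.

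## 2 Preliminaries

### 2.1 Full Data Setting

Let $X=(X_v)_{v\in V}$ with $V$ finite. Each $X_v$ takes values in a measurable space with a reference probability measure $\mu_v$, and $\mu$ is the product measure. Variables may be discrete, continuous or vector valued. Functions equal almost everywhere are identified. We make two assumptions.

**Assumption 1.** *Nondegeneracy: each $\mu_v$ gives some set a probability strictly between 0 and 1.*

**Assumption 2.** *Positivity: $X$ has a $\mu$-density $f$ with $\log f$ bounded.*

Assumption 1 excludes constant variables. For a contingency table, Assumption 2 says that every cell has positive probability. Let $\mathcal P$ be the set of all such densities. Write $f_M$ for the marginal density of $X_M$, and $f(H\mid T)=f_{H\cup T}/f_T$.

A family $\mathcal F$ of nuisance functions is a finite list
$$\kappa_i(f)=f(H_i\mid T_i),\qquad i=1,\dots,k,$$
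with $H_i$ nonempty and disjoint from $T_i$. We call the $i$th entry *model* $i$, with *head* $H_i$, *tail* $T_i$ and *margin* $M_i=H_i\cup T_i$. An empty tail gives a marginal density.

**Definition.** A *coherent parametrization* for $\mathcal F$ on $\mathcal U\subseteq\mathcal P$ is a bijection $\theta=(\theta_b)_{b\in B}$ from $\mathcal U$ onto a product of sets $\prod_b\Theta_b$, together with subsets $B_i\subseteq B$, such that
$$\kappa_i(f)=\kappa_i(f')\iff \theta_b(f)=\theta_b(f')\text{ for all }b\in B_i .$$
Unless stated otherwise, $\mathcal U=\mathcal P$.

Thus the coordinates vary freely, and knowing a nuisance function is the same as knowing some of them. No continuity or measurability is required.

A *shared feature* of models $i$ and $j$ is any function on $\mathcal P$ that is a function of $\kappa_i$ alone and also a function of $\kappa_j$ alone. A value of $\kappa_i$ and a value of $\kappa_j$ *agree* if they give every shared feature the same value. The family has the *matching property* if, whenever values assigned to some of its models agree in pairs, a single $f\in\mathcal P$ has all those values.

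To describe odds ratios, let $E_v$ denote integration over $x_v$ with respect to $\mu_v$, and put
$$\Pi_S=\prod_{v\in S}(I-E_v)\prod_{v\notin S}E_v,\qquad \lambda_S^N=\Pi_S\log f_N\quad(S\subseteq N).$$
The projections $\Pi_S$ sum to the identity, and $\Pi_S$ annihilates any function that omits a variable of $S$. Let $\mathcal H_S$ be its range in $L^\infty(\mu)$. The *interaction* $\lambda_S^N$ is a log odds, log odds ratio or higher-order log odds ratio in the margin $N$, with averages in place of reference values. For $T\subsetneq N$,
$$f(N\setminus T\mid T)\ \propto\ \exp\sum_{S\subseteq N,\ S\not\subseteq T}\lambda_S^N, \tag{1}$$
where the normalizing factor depends on $x_T$. Applying $\Pi_S$ to the logarithm recovers each term. Hence (1) is a bijection between conditional densities with bounded logarithm and the product of the corresponding spaces $\mathcal H_S$.

Model $i$ therefore involves the interactions indexed by
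$$\mathcal E_i=\{S\subseteq M_i:S\cap H_i\ne\emptyset\}.$$
Models $i$ and $j$ are *entangled* if $\mathcal E_i\cap\mathcal E_j\neq\emptyset$. Equivalently, each head meets the other margin.

### 2.2 Missing Data Setting

Let the full data consist of covariates $C$, a confounder $L$, a treatment $A$ and an outcome $Y$, with $L$ missing at random. The estimating function of Williamson et al. (2012) involves the missingness mechanism $\pi$ and
$$p=f(A\mid L,C),\qquad m=f(Y\mid A,L,C),\qquad t=f(L\mid A,Y,C).$$
It is unbiased if one of $p,m$ and one of $\pi,t$ are correct. Since $\pi$ varies independently of $f$, it can be appended as a separate coordinate in our constructions and held fixed in our counterexamples. We omit it from now on.

For a simple illustration, drop $C$, take the other variables binary, and write
$$\operatorname{logit}\operatorname{pr}(A=1\mid L)=\alpha_0+\alpha_1L,\qquad \operatorname{logit}\operatorname{pr}(L=1\mid A,Y)=\phi_0+\phi_1A+\phi_2Y,$$
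with $\phi_2\neq0$. As $f(Y\mid A=a)$ varies, $\operatorname{logit}\operatorname{pr}(L=1\mid A=a)$ covers the open interval with endpoints $\phi_0+\phi_1a$ and $\phi_0+\phi_1a+\phi_2$. The difference of these two logits is $\alpha_1$, and $\alpha_0$ can be adjusted through $\operatorname{pr}(A=1)$. The two models are therefore compatible exactly when $|\alpha_1-\phi_1|<|\phi_2|$. No change of coordinates can turn this kind of constraint into a shared parameter, as we show next.

## 3 Reparametrization

A *cycle* consists of $r\ge3$ distinct variables $v_1,\dots,v_r$ and models $i_1,\dots,i_r$ such that, with $v_{r+1}=v_1$,
$$M_{i_s}\cap\{v_1,\dots,v_r\}=\{v_s,v_{s+1}\},\qquad v_{s+1}\in H_{i_s}.$$

**Condition 1.** *If models $i$ and $j$ are entangled, then $T_i\subseteq M_j$ and $T_j\subseteq M_i$.*

**Condition 2.** *The family has no cycle.*

Condition 1 says that one of two entangled models may not condition on a variable that the other averages over. Condition 2 excludes families such as $f(X_2\mid X_1)$, $f(X_3\mid X_2)$, $f(X_1\mid X_3)$, and the three bivariate margins of three variables. For marginal densities it is the property known as β-acyclicity (Fagin, 1983).

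The parametrization is built by removing variables in blocks. A nonempty set $D$ is *removable* if, among the models whose margins meet $D$:

- (R1) every margin contains $D$, and the margins are totally ordered by inclusion;
- (R2) every head contains $D$ or is contained in $D$;
- (R3) every tail is contained in every margin.

For $W\subseteq V$, the restriction $\mathcal F|W$ consists of the models $f(H_i\cap W\mid T_i\cap W)$ with $H_i\cap W\neq\emptyset$. An *elimination ordering* is an ordered partition $D_1,\dots,D_q$ of $V$ in which $D_s$ is removable for $\mathcal F|V_s$, where $V_s=D_1\cup\dots\cup D_s$.

Given such an ordering and a nonempty $S$, take the first $s$ with $S\subseteq V_s$. Let $N(S)$ be the smallest set containing $S$ among $V_s$ and the margins of $\mathcal F|V_s$. It exists by (R1), because $S$ meets $D_s$.

**Result 1.** *Under Assumptions 1 and 2, the following are equivalent.*

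*(a) $\mathcal F$ has a coherent parametrization.*

*(b) $\mathcal F$ has the matching property.*

*(c) Conditions 1 and 2 hold.*

*(d) $\mathcal F$ has an elimination ordering.*

*For any elimination ordering, the map*
$$\Lambda(f)=\big(\lambda_S^{N(S)}\big)_{\emptyset\ne S\subseteq V}$$
*is a bijection from $\mathcal P$ onto $\prod_{S\neq\emptyset}\mathcal H_S$, and $\kappa_i$ is equivalent to the coordinates with $S\in\mathcal E_i$. Both $\Lambda$ and its inverse are smooth. In time polynomial in $|V|$ and $k$, one can find an elimination ordering or determine that none exists.*

Smoothness refers to the supremum norm, with $f$ identified with $(\lambda^V_S)_{S\ne\emptyset}$.

As an example, the family
$$f(X_1\mid X_2),\quad f(X_2\mid X_1),\quad f(X_1,X_2,X_3),\quad f(X_3,X_4),\quad f(X_5\mid X_2,X_4)$$
has the elimination ordering $\{1,2\},\{3\},\{4\},\{5\}$. It is coherent although it contains opposed conditionals and its margins are not decomposable. Replacing the last model by $f(X_2,X_4,X_5)$ creates a cycle, and then no coherent parametrization exists.

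The next result identifies everything that two nuisance functions have in common.

**Result 2.** *Let $N=M_i\cap M_j$. If $T_i\cup T_j\subseteq N$, the shared features of models $i$ and $j$ are exactly the functions of $(\lambda_S^N)_{S\in\mathcal E_i\cap\mathcal E_j}$. Otherwise, every shared feature is constant.*

In a coherent parametrization, the shared features are exactly the functions of the coordinates in $B_i\cap B_j$. The use of odds ratios for the overlap is therefore forced, up to relabeling. Two models that violate Condition 1 restrict each other while sharing no parameter at all.

The two conditions fail in different ways. A cycle causes difficulty only away from independence, whereas a violation of Condition 1 matters for arbitrarily weak associations.

**Result 3.** *There is a coherent parametrization on some neighborhood of the independence law $f\equiv1$ if and only if Condition 1 holds.*

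Working models often specify only a conditional mean. For a binary response this is the same as specifying the density. For other responses one more condition is needed.

**Result 4.** *Suppose that some models with a single head variable $y$ are replaced by the regressions $E(X_y\mid X_{T_j})$. Assume that each such $X_y$ takes values in a bounded subset of the real line and is not concentrated on two points. The resulting family has a coherent parametrization if and only if Conditions 1 and 2 hold and no model entangled with a regression has that regression's response in its tail.*

## 4 Multiply Robust Inference

Suppose the nuisance functions of a multiply robust estimating function satisfy Conditions 1 and 2. Choose any nonempty parametric model for each coordinate of $\Lambda$. By Result 1, the induced working model for $\kappa_i$ is correct exactly when the models for the coordinates in $\mathcal E_i$ are correct. Each submodel of the union model leaves all its other coordinates unrestricted, and the intersection submodel is nonempty. These are the properties sought by Evans et al. (2020).

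If the conditions fail, one may try modeling more than the estimating function needs. Say that $f(H'\mid T')$ *enlarges* $f(H\mid T)$ if $T'\subseteq T$ and $H\cup T\subseteq H'\cup T'$, so that the first determines the second. Equality is allowed.

**Result 5.** *In the setting of Section 2.2, the following hold.*

*(i) The functions $p$ and $t$ have no nonconstant shared feature. No family containing both has a coherent parametrization, even near independence.*

*(ii) The two triples*
$$\{p,\ m,\ f(L,Y\mid A,C)\},\qquad \{f(A,Y\mid L,C),\ m,\ t\}$$
*have coherent parametrizations. Every triple of enlargements of $p,m,t$ that has one enlarges one of these two.*

*(iii) Let $L=(L_1,\dots,L_d)$. For any collection of missingness patterns $G\subseteq\{1,\dots,d\}$, the family consisting of $p$, $m$ and the densities $f(L_G,Y\mid L_{-G},A,C)$ has a coherent parametrization.*

*(iv) Let the data be $(C,L_1,A_1,\dots,L_J,A_J,Y)$. Let $p_j$ and $m$ be the densities of $A_j$ and $Y$ given their predecessors. An enlargement of the imputation density $f(L_1\mid\text{all other variables})$ admits a coherent parametrization together with $p_1,\dots,p_J,m$ if and only if its tail is contained in $\{C,A_1\}$. It then determines $p_2,\dots,p_J$ and $m$.*

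Part (i) proves a version of the claim of Evans et al. (2020) that covers every parametrization. For the first triple in (ii), the ordering $\{C\},\{A,L\},\{Y\}$ reproduces their parametrization, with averages in place of reference values. The second triple merges the propensity score with the outcome model, so theirs is the only minimal repair that keeps $p$ separate.

Part (iii) supplies a parametrization for arbitrary missingness patterns, an extension they left open. Part (iv) shows what coherence costs in longitudinal studies: the imputation model for a baseline confounder must contain every later treatment model.

Result 4 adds that, for a nonbinary outcome, the mean $E(Y\mid A,L,C)$ cannot be coherently paired with $t$, although the density $m$ can. In mediation analysis, Condition 1 likewise excludes pairing the usual propensity score with one that also conditions on the mediator.

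## 5 Discussion

Whether entangled nuisance functions can be coherently parametrized depends only on which variables appear on each side of their conditioning bars. The question can thus be settled before any working model is chosen, and a positive answer comes with a parametrization.

Some restriction such as Assumption 2 is needed, because integrability can itself couple two models. The conditionals $Y\mid L\sim N(\sigma^2L,\sigma^2)$ and $L\mid Y\sim N(\tau^2Y,\tau^2)$ always have the same odds ratio, but are compatible only when $\sigma\tau<1$.

Our negative results concern parametrizations. They do not affect the unbiasedness of an estimating function when enough working models happen to be correct, and they are not lower bounds for estimation. We have also not treated nuisance functions defined through interventional distributions.

---

# Supplementary Materials

## Proof of Result 1. Necessity of the Conditions

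**(a) implies (b).** Each $\theta_b$ with $b\in B_i\cap B_j$ is a shared feature. Values that agree in pairs therefore prescribe at most one value for each coordinate. Fill in the remaining coordinates arbitrarily and invert $\theta$.

**(b) implies Condition 1.** For each $v$, choose a nonzero function $\sigma_v(x_v)$ with $|\sigma_v|\le1$ and $E_v\sigma_v=0$. Put $\sigma_S=\prod_{v\in S}\sigma_v$. Suppose that $S\in\mathcal E_i\cap\mathcal E_j$ and $d\in T_i\setminus M_j$. For $0<\varepsilon<1$, define densities in $\mathcal P$ by
$$f^0=1,\qquad f^1=1+\varepsilon\sigma_S\sigma_d,\qquad f^2=f^1\,(1+\varepsilon\sigma_d). \tag{2}$$
Since $d\notin M_j$, we have $\kappa_j(f^0)=\kappa_j(f^1)$. Since $d\in T_i$, we have $\kappa_i(f^1)=\kappa_i(f^2)$. Every shared feature thus takes the same value at $f^0$ and $f^2$, and the values
$$\kappa_i(f^0)=1,\qquad \kappa_j(f^2)=1+c\,\sigma_S,\qquad c=\varepsilon^2E_d\sigma_d^2>0,$$
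agree. Because $S$ meets both heads, the first value forces $E_f\sigma_S=0$, and the second forces $E_f\sigma_S=c\int\sigma_S^2f_{T_j}\,d\mu>0$. No density has both.

**(b) implies Condition 2.** Reweighting $\mu_v$ by a two-valued positive density does not change the set of laws in $\mathcal P$. We may therefore take $\sigma_v=\pm1$ with mean zero. Given a cycle, put $\eta_s=1$ for $s<r$ and $\eta_r=-1$. Fix $\rho\in(1-2/r,1)$, and assign to model $i_s$ the value
$$k_s=1+\rho\,\eta_s\sigma_{v_s}\sigma_{v_{s+1}}.$$
This is a conditional density because $v_{s+1}\in H_{i_s}$.

For $s\ne t$, the factor $k_t$ involves a variable outside $M_{i_s}$, and integrating over that variable replaces it by 1. The density $k_sk_t$ therefore has both assigned values, so the values agree in pairs. A density having all of them would satisfy
$$E_f\sum_s\eta_s\sigma_{v_s}\sigma_{v_{s+1}}=r\rho>r-2.$$
But the summands are signs with product $-1$, so their sum is at most $r-2$. ∎

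## Proof of Result 1. Existence of an Elimination Ordering

Assume Conditions 1 and 2 throughout this section. Both pass to subfamilies and restrictions. Models satisfying (R1) and (R2) are mutually entangled, so (R3) is automatic. We will often use the fact that two models sharing a head variable are entangled.

For marginal densities, the existence of a removable set is the nest point theorem of Brouwer and Kolen (1980). We extend it to conditional densities by a strengthened induction in the style of Dirac (1961).

Write $u\to v$ if some model has $u$ in its tail and $v$ in its head. We say that this model *supplies* the arrow. A *class* is a strongly connected component of this directed graph.

**Lemma 1.** *If $H_i$ meets a class $D$, then $D\subseteq M_i$.*

*Proof.* Consider a closed walk $v_1\to\dots\to v_r\to v_1$, with repetitions allowed and indices taken modulo $r$. Label by $s$ a model supplying $v_s\to v_{s+1}$. We claim that every $M_s$ contains the whole walk. This is clear for $r=2$. Let $r\ge3$, and assume the claim for shorter walks. We first show that
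$$v_t\in M_s,\quad s+2\le t\le s+r-1\quad\Longrightarrow\quad v_{s+1},\dots,v_t\in M_s. \tag{3}$$
If $v_t\in T_s$, model $s$ supplies $v_t\to v_{s+1}$, which closes a shorter walk, and the induction hypothesis applies. If $v_t\in H_s$, models $s$ and $t-1$ share a head variable. Then $v_{t-1}\in M_s$, and we repeat with $t-1$ unless $t-1=s+1$. This proves (3).

The hypothesis of (3) holds for some $s,t$, since otherwise the walk has distinct vertices and is a cycle. Thus $v_{s+2}\in M_s$ for some $s$. Models $s$ and $s+1$ are then entangled, so $v_s\in M_{s+1}$. By (3), $M_{s+1}$ contains the whole walk, and in particular $v_{s+3}$. Continuing around the walk proves the claim.

Now let $H_i$ meet $D$. If $T_i$ also meets $D$, model $i$ supplies an arrow on a closed walk visiting all of $D$, and the claim applies. Otherwise, let $u\to v$ with $u\in D$ and $v\in H_i\cap D$. A model supplying this arrow is entangled with $i$, so $u\in M_i$ and hence $u\in H_i$. Strong connectivity gives $D\subseteq H_i$. ∎

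A *detour* for a set $Z$ consists of distinct variables $v_0,\dots,v_r$ with $r\ge2$, of which exactly $v_0$ and $v_r$ lie in $Z$, and models $e_1,\dots,e_r$ with
$$M_{e_s}\cap\{v_0,\dots,v_r\}=\{v_{s-1},v_s\},\qquad v_s\in H_{e_s}.$$
Call $Z$ *ancestral* if $T_i\subseteq Z$ whenever $H_i$ meets $Z$. Call it *closed* if it is ancestral and has no detour. The empty set is closed.

In a detour for an ancestral set, $v_{s-1}$ also lies in $H_{e_s}$ for every $s$. For $s=r$, this holds because $T_{e_r}\subseteq Z$. If it holds for $s+1$, then $e_s$ and $e_{s+1}$ are entangled, and $v_{s-1}\notin M_{e_{s+1}}$ gives $v_{s-1}\notin T_{e_s}$. In particular, such a detour can be reversed.

**Lemma 2.** *If $Z\neq V$ is closed, some removable set is disjoint from $Z$.*

*Proof.* Take a counterexample with $|V|+k$ minimal and, subject to this, $Z$ maximal. Then the only closed set that can properly contain $Z$ is $V$. Put $U=V\setminus Z$.

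*Step 1: first reductions.* Every head meets $U$, since a model with $H_i\subseteq Z$ has $M_i\subseteq Z$ and could be deleted. No model has both $M_i=V$ and $U\subseteq H_i$, since it too could be deleted. Neither deletion affects which subsets of $U$ are removable.

No arrow goes from $U$ to $Z$, so each class lies in $U$ or in $Z$. Let $H_i^*$ be the union of the classes in $U$ that meet $H_i$. By Lemma 1, $H_i^*\subseteq M_i$. Call $i$ and $j$ *adjacent* if $H_i^*\cap H_j^*\ne\emptyset$. Adjacent models are entangled, so
$$T_i\subseteq M_j\quad\text{whenever $i$ and $j$ are adjacent.} \tag{4}$$

*Step 2: the adjacency graph is connected, $U=\bigcup_iH_i^*$, and every element of $Z$ lies in a margin.* Partition $U$ into *pieces*. Each connected component of the adjacency graph gives one piece, the union of its sets $H_i^*$. Each remaining variable is a piece by itself. Every class in $U$ lies in one piece.

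Suppose an arrow goes from $u\in U$ into a piece $K$ not containing $u$. By (4), $u$ is in the tail of every model in the component defining $K$. There is then a directed path from $u$ to every element of $K$. It follows that arrows between distinct pieces form no directed cycle of pieces, because their starting points would lie in one class.

Choose a piece $K$ that no arrow leaves. Let $\mathcal F'$ consist of the models whose margins meet $K$. They all have $H_i^*\subseteq K$, so their heads lie in $K\cup Z$. Let $V'$ be the union of $K$ and their margins, and put $Z'=V'\setminus K$.

The set $Z'$ is ancestral for $\mathcal F'$, because a head meeting $Z'$ meets $Z$. The ends of a detour for $Z'$ lie in heads, hence in $Z$, so it would be a detour for $Z$. Thus $Z'$ is closed for $\mathcal F'$. A subset of $K$ that is removable for $\mathcal F'$ is removable for $\mathcal F$. The choice of counterexample now gives $\mathcal F'=\mathcal F$, $V'=V$ and $Z'=Z$. The family is nonempty, since otherwise $U$ is removable. This proves Step 2.

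*Step 3: a suitable model contains $Z$.* Call $i$ a *root* if $M_i\cap U=H_i^*$. Roots exist: take a class in $U$ receiving no arrow from another class in $U$, and a model whose head meets it. Choose a root $e_0$ with $M_{e_0}\cap Z$ maximal. We claim that $Z\subseteq M_{e_0}$.

Suppose $y\in Z\setminus M_{e_0}$. Take a shortest path $e_0,\dots,e_r$ in the adjacency graph to a model whose margin contains $y$. By (4), $y\in H_{e_r}$, so $T_{e_r}\subseteq Z$.

Every model on the path is a root. Otherwise, let $e_s$ be the first that is not, and take $u\in (T_{e_s}\cap U)\setminus H_{e_s}^*$. By (4), $u\in M_{e_{s-1}}\cap U=H^*_{e_{s-1}}$. As the path is shortest, $u$ lies in no $H^*_{e_t}$ with $t>s$. Repeated use of (4) gives $u\in T_{e_r}$, contradicting $T_{e_r}\subseteq Z$.

By the choice of $e_0$, some $x\in M_{e_0}\cap Z$ lies outside $M_{e_r}$. Let $s<r$ be the last index with $x\in M_{e_s}$. For $s\le t<r$, choose $w_t\in H_{e_t}\cap H^*_{e_{t+1}}$. Since the path is shortest and consists of roots, the only margins on it that contain $w_t$ are those of $e_t$ and $e_{t+1}$. Then $x,w_s,\dots,w_{r-1},y$ is a detour for $Z$, a contradiction.

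*Step 4: the root $e=e_0$ has margin $V$.* It suffices to show that $M_e=Z\cup H_e^*$ is closed. A model whose head meets $M_e$ either has its head meeting $Z$ or is adjacent to $e$. So $M_e$ is ancestral.

Consider a detour for $M_e$, running from $x$ to $y$. Its ends cannot both be in $Z$, so after reversal we may assume $y\in H_e^*$. Its last model is adjacent to $e$ and omits $x$. By (4), $x\notin T_e$, so $x\in H_e$. Model $e$ then closes the detour into a cycle, contradicting Condition 2.

*Step 5: $U$ is removable.* By Steps 1 and 4, $T_e$ meets $U$. Hence $H_e$ misses $Z$, and $Z\subseteq T_e$. Since $U=H_e^*$, every element of $T_e\cap U$ reaches all of $U$ by directed paths. Thus $T_e\cap U$ lies in a single class $D$, and no arrow enters $D$ from $U\setminus D$. So $Z\cup D$ is ancestral.

A detour for $Z\cup D$ would have its interior in $H_e$. Its first and last models would then be entangled with $e$, and both would contain $T_e$. Each omits one end of the detour, so neither end is in $T_e$, and both ends are in $D$. Lemma 1 puts both ends in the margin of the last model, which is impossible. Therefore $Z\cup D$ is closed, and $D=U$.

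Every model is now adjacent to $e$. Its margin contains $U$ by Lemma 1 and contains $Z$ by (4), so it equals $V$. By Step 1 its tail meets $U$, so its head lies in $U$. Hence $U$ is removable, a contradiction. ∎

**(c) implies (d).** Apply Lemma 2 with $Z=\emptyset$, restrict the family to the complement of the removable set, and repeat.

**The algorithm.** By (R2), no arrow leaves a removable set $D$. So $D$ contains a class $D'$ that no arrow leaves. A model whose tail meets $D'$ has its head in $D'$. Any other model meeting $D'$ has $D'$ in its head, since its margin contains $D$. Thus $D'$ is removable too.

It therefore suffices to compute the classes, test each for (R1)–(R3), remove one that passes, and repeat. This takes polynomial time. It succeeds under (c), and whenever it succeeds it returns an elimination ordering.

## Proof of Result 1. Construction of the Parametrization

We need a conditional form of the classical fact that two margins and an odds ratio are variation independent and determine a joint law. The contraction argument is a version of that of Franklin and Lorenz (1989). See Carlier and Laborde (2020) for smooth dependence in $L^\infty$.

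**Lemma 3.** *Let $a(x\mid z)$ and $b(y\mid z)$ be conditional densities with bounded logarithms, and let $c(x,y,z)$ be bounded. Exactly one conditional density of the form*
$$g(x,y\mid z)=a\,b\exp\{c+u(x,z)+v(y,z)\},\qquad u,v\text{ bounded},$$
*has margins $a$ and $b$. Its logarithm depends smoothly on $\log a$, $\log b$ and $c$.*

*Proof.* Put
$$\Phi u=-\log\int a\,e^{c+u}\,d\mu(x),\qquad \Psi v=-\log\int b\,e^{c+v}\,d\mu(y).$$
The margin constraints read $v=\Phi u$ and $u=\Psi v$. Both maps descend to the Banach spaces of bounded functions modulo bounded functions of $z$.

The derivative of $\Phi$ in direction $\delta$ is $-\int\delta\,d\nu_{y,z}$, where $\nu_{y,z}$ is the law of $x$ with density proportional to $ae^{c+u}$. Let $\nu_z$ have density proportional to $ae^u$, and put $\gamma=e^{-2\|c\|_\infty}$. Then $\nu_{y,z}\ge\gamma\nu_z$. The derivative is therefore a function of $z$ plus a term bounded by $(1-\gamma)\|\delta\|_\infty$. So $\Phi$ is a contraction in the quotient norm, and the same holds for $\Psi$.

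Let $u$ represent the unique fixed point of $\Psi\Phi$, so that $u=\Psi\Phi u+h(z)$, and put $v=\Phi u$. The resulting $g$ has margins $ae^{h}$ and $b$. Comparing total masses gives $h=0$. Any solution represents the same fixed point and so gives the same $g$. Finally, $\Psi\Phi$ is smooth in all its arguments, and its derivative in $u$ has norm less than one. The implicit function theorem gives smoothness. ∎

The form of $g$ says exactly that $\log g$ and $c$ have the same interactions for all sets meeting both the $x$ and the $y$ variables.

**(d) implies (a).** We prove the statements about $\Lambda$ by induction on $q$, the case of no variables being trivial. Put $D=D_q$ and $W=V\setminus D$. By induction, the coordinates with $S\subseteq W$ parametrize $f_W$ coherently for $\mathcal F|W$. List $V$ and the margins that meet $D$ as
$$N_1\subsetneq\dots\subsetneq N_r=V.$$

Fix $f_W$ and arbitrary values of the coordinates with $S\cap D\neq\emptyset$. By (1), those with $N(S)=N_1$ correspond bijectively to $f(D\mid N_1\setminus D)$. Together with $f_W$, they give $f_{N_1}$.

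Suppose $f_{N_{s-1}}$ has been constructed and agrees with $f_W$ on $N_{s-1}\setminus D$. The coordinates with $S\cap D\ne\emptyset$ and $N(S)=N_s$ are indexed by the subsets of $N_s$ meeting both $D$ and $N_s\setminus N_{s-1}$. Let $c$ be their sum, and apply Lemma 3 with
$$a=f(D\mid N_{s-1}\setminus D),\qquad b=f(N_s\setminus N_{s-1}\mid N_{s-1}\setminus D), \tag{5}$$
where $b$ is computed from $f_W$. Multiplying $g$ by $f_{N_{s-1}\setminus D}$ gives the unique $f_{N_s}$ that has the prescribed interactions and agrees with both $f_{N_{s-1}}$ and $f_W$.

At $s=r$ we obtain exactly one $f\in\mathcal P$ with the prescribed coordinates. Every step is smooth. So is $\Lambda$, which is composed of exponentials, logarithms and bounded linear maps.

It remains to identify the coordinates of each model. There are three cases.

1. *$M_i$ misses $D$.* Model $i$ belongs unchanged to $\mathcal F|W$, and the induction hypothesis applies.

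2. *$H_i\subseteq D$.* By (R3), $M_i=N_1$. Every $S\in\mathcal E_i$ has $N(S)=M_i$, and (1) gives the equivalence.

3. *$D\subsetneq H_i$.* Here $M_i=N_t$ for some $t$, and $T_i\subseteq N_1\setminus D$. By induction, the restricted model $\kappa_i'=f(H_i\setminus D\mid T_i)$ is equivalent to the coordinates with $S\in\mathcal E_i$ and $S\cap D=\emptyset$. The function $\kappa_i$ determines $\kappa_i'$ and each $f(N_s\setminus T_i\mid T_i)$ with $s\le t$. By (1), it determines all coordinates in $\mathcal E_i$. Conversely, $\kappa_i'$ determines the densities $b$ in (5) for $s\le t$. The recursion then recovers $f(D\mid N_t\setminus D)$ from the coordinates in $\mathcal E_i$, and multiplying by $\kappa_i'$ gives $\kappa_i$.

This completes the proof of Result 1. ∎

## Proof of Result 2

Suppose $T_i\cup T_j\subseteq N$. The stated interactions are shared features by (1). Let $f$ and $f'$ have the same values of them. Define a density $h_N$ whose interactions are those of $f_N$ for $S\in\mathcal E_i$ and those of $f'_N$ for the other nonempty $S\subseteq N$. Put
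$$h=h_N\,f(M_i\setminus N\mid N)\,f'(M_j\setminus N\mid N).$$
By (1), $\kappa_i(h)=\kappa_i(f)$ and $\kappa_j(h)=\kappa_j(f')$. Every shared feature therefore takes the same value at $f$, $h$ and $f'$.

Otherwise, by symmetry, there is $d\in T_i\setminus M_j$. Let $f,f'\in\mathcal P$ be arbitrary, and put $\rho=f'_{M_j}/f_{M_j}$. Choose constants $c$ and $K$ with $2\le c\rho\le K/2$, and put $w=(c\rho-1)/K\in[1/K,1/2]$. Take a set $G$ with $0<\mu_d(G)<1$, and define
$$h=f_{M_j}\left\{w\frac{1_G(x_d)}{\mu_d(G)}+(1-w)\frac{1-1_G(x_d)}{1-\mu_d(G)}\right\},\qquad h'=h\,\frac{1+K1_G(x_d)}{c}.$$
Then $h_{M_j}=f_{M_j}$ and $h'_{M_j}=f_{M_j}(1+Kw)/c=f'_{M_j}$, and both densities lie in $\mathcal P$. Also $\kappa_i(h)=\kappa_i(h')$, because $d\in T_i$. Every shared feature takes the same value at $f,h,h',f'$, and so is constant. ∎

## Proof of Result 3

Suppose Condition 1 fails. For small $\varepsilon$, the densities in (2) lie in any given neighborhood of 1. In a coherent parametrization of that neighborhood, they would have the same coordinates in $B_i\cap B_j$. Some density would then have the values $\kappa_i(f^0)$ and $\kappa_j(f^2)$, which we showed to be impossible.

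Now assume Condition 1. Let $N'(S)$ be the intersection of the margins $M_i$ with $S\in\mathcal E_i$, or $V$ if there are none. Put $\Lambda'=(\lambda_S^{N'(S)})_{S\ne\emptyset}$. For $S\in\mathcal E_i$, Condition 1 gives $T_i\subseteq N'(S)\subseteq M_i$. By (1), the coordinates of $\Lambda'$ in $\mathcal E_i$ are therefore a smooth function $F_i$ of $(\lambda_S^{M_i})_{S\in\mathcal E_i}$, which is equivalent to $\kappa_i$.

At $f\equiv1$, the derivative of $\lambda_S^N$ in a direction $g$ of $\log f$ is $\Pi_Sg$, for every $N\supseteq S$. Hence $\Lambda'$ and all the $F_i$ have the identity as their derivative at zero. By the inverse function theorem, $\Lambda'$ maps a neighborhood of 1 bijectively onto a product of balls. For small enough balls, each $F_i$ is injective on the values that arise. Thus $\Lambda'$ is coherent there. ∎

## Proof of Result 4

**Necessity.** The proof that (a) implies (b) is unchanged. So is the proof of Condition 1, provided $\sigma_y$ is chosen affine in $x_y$ for every regression response $y$.

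A cycle containing no regression is excluded as before. In any cycle, $v_s\in H_{i_s}$ makes $i_{s-1}$ and $i_s$ entangled, which forces $v_{s-1}\in H_{i_{s-1}}$. A cycle containing a regression therefore has $v_s\in T_{i_s}$ for all $s$.

For such a cycle, choose functions $\xi_v(x_v)$ with essential infimum $-1$ and essential supremum 1, affine for the responses. Let $\zeta_v=1$ where $\xi_v\ge0$ and $\zeta_v=-1$ elsewhere. Fix $\rho\in(1-1/r,1)$ and take the signs $\eta_s$ as before. Choose conditional densities $k_s(x_{v_{s+1}}\mid x_{v_s})$ with bounded logarithms under which $\xi_{v_{s+1}}$ has mean $\rho\eta_s\zeta_{v_s}$. Assign to model $i_s$ the density $k_s$ or its regression.

Each product $k_sk_t$ with $s\ne t$ realizes two of these values, so they agree in pairs. Together they force $E\sum_s\eta_s\zeta_{v_s}\xi_{v_{s+1}}=r\rho>r-1$. This is impossible, because every summand is at most 1 and at least one is nonpositive. So Condition 2 holds.

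Finally, let regression $j$ have response $y$, and let $i$ be entangled with it and have $y\in T_i$. Then some $l$ lies in $H_i\cap T_j$. Put $z=\sigma_y$. Since $\mu_y$ is not concentrated on two points, there is a bounded nonzero $\tau(x_y)$ with $E_y\tau=E_y(z\tau)=0$. Moreover $z\tau\ne0$, since a nonzero function of mean zero cannot be supported at one point. For small $\varepsilon>0$, put
$$f^0=1,\qquad f^1=1+\varepsilon\sigma_l\tau,\qquad f^2=f^1\,(1+\varepsilon z\tau).$$
Regression $j$ is the same at $f^0$ and $f^1$, and model $i$ is the same at $f^1$ and $f^2$. So model $i$ at $f^0$ agrees with regression $j$ at $f^2$. The former forces $\operatorname{cov}(\sigma_l,z)=0$. The latter is
$$E(z\mid X_{T_j})=\frac{\varepsilon E_y(z^2\tau)+\varepsilon^2\sigma_lE_y(z^2\tau^2)}{1+\varepsilon^2\sigma_lE_y(z\tau^2)}.$$
For small $\varepsilon$ this is strictly increasing in $\sigma_l$, which forces $\operatorname{cov}(\sigma_l,z)>0$. The matching property fails.

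**Sufficiency.** Start from $\Lambda$ for the family of densities. Let $j$ be a regression with response $y$. Any model $i$ entangled with it has $y\in H_i$ and $T_j\subseteq M_i$, so $\mathcal E_j\subseteq\mathcal E_i$. Each model thus uses all or none of the block $\mathcal E_j$, and distinct regressions have disjoint blocks.

This block is equivalent to $\kappa_j$. Replace it by two coordinates: the regression, and the class of $\log\kappa_j$ modulo functions $a(x_{T_j})+b(x_{T_j})x_y$ with $a,b$ bounded. The mean of the density proportional to $\kappa_je^{bx_y}$ is continuous and strictly increasing in $b$. Because $\log\kappa_j$ is bounded, this mean tends to the essential endpoints of $X_y$ as $b\to\pm\infty$, uniformly in $x_{T_j}$. Every regression arising from $\mathcal P$ is bounded away from those endpoints. Each class therefore contains exactly one conditional density with any given regression. The two new coordinates are variation independent and equivalent to the block, which gives a coherent parametrization. ∎

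## Proof of Result 5

(i) The models $p$ and $t$ are entangled through $\{A,L\}$. The variable $Y$ is in the tail of $t$ and not in the margin of $p$. Apply Results 1–3.

In the families asserted to be coherent in (ii)–(iv), the margins are totally ordered by inclusion. There is then no cycle, and only Condition 1 needs checking.

(ii) In the second triple all margins are equal. In the first, only $p$ has a smaller margin. It is not entangled with $m$, and its margin contains the tail of $f(L,Y\mid A,C)$. So both triples satisfy Condition 1.

Any enlargements $p'$ and $t'$ of $p$ and $t$ remain entangled. Condition 1 requires either that $Y$ is not in the tail of $t'$ or that $Y$ is in the margin of $p'$. In the first case $t'$ enlarges $f(L,Y\mid A,C)$. In the second, $p'$ enlarges $f(A,Y\mid L,C)$.

(iii) No tail contains $Y$, and every margin contains all the other variables.

(iv) The models $p_1,\dots,p_J,m$ are pairwise not entangled. The enlargement has full margin and has $L_1$ in its head, so it is entangled with each of them. Condition 1 holds exactly when its tail lies in the smallest margin, $\{C,L_1,A_1\}$, and hence in $\{C,A_1\}$. It then enlarges each of $p_2,\dots,p_J$ and $m$. ∎
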